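# The self-consistent subspaces of a finite location mixture: an arithmetic characterization

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- The possible families of self-consistent subspaces of a finite location mixture of a spherical distribution are determined exactly.
- Four lines through the origin can be self-consistent axes of such a mixture, with centers spanning the plane, if and only if their cross-ratio is an algebraic number.
- In fixed dimension, the maximal number of self-consistent subspaces in the span of the centers is found up to a constant factor.

*AMS subject classifications:* primary 62H05; secondary 62H25, 52C35

*Keywords:* Cross-ratio; Linearity condition; Location mixtures; Projection pursuit; Self-consistency; Spherical distribution

**ABSTRACT**

A subspace is self-consistent for a random vector if the conditional mean of the vector, given its orthogonal projection on the subspace, equals that projection. We ask which subspaces can be self-consistent at the same time for a centered finite location mixture of a spherical distribution with finite mean. The problem reduces to subspaces of the span $M$ of the component centers. We prove that a family of subspaces of $M$ is the family of all self-consistent ones for some such mixture if and only if it is finite, contains $\{0\}$ and $M$, is closed under intersection, and is defined over the algebraic numbers in some basis of $M$. The last condition is necessary even though the centers and weights are arbitrary real numbers. We also show that, for $n$ components and fixed $1\le r<q=\dim M$, the largest possible number of $r$-dimensional self-consistent subspaces of $M$ has order $n^{\min(q-r,\lfloor q/2\rfloor)}$.

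## 1. Introduction

A projection summarizes a multivariate distribution well when every projected point is the average of the observations that project onto it. This is self-consistency in the sense of Hastie and Stuetzle [9] and Tarpey and Flury [16]. We write $P_S$ for the orthogonal projection on a linear subspace $S$, $|\cdot|$ for the Euclidean norm, and a prime for transposition.

**Definition 1.1.** A subspace $S\subseteq\mathbb R^p$ is *self-consistent* for an integrable random vector $X$ if $E[X\mid P_SX]=P_SX$ almost surely. If $\dim S=1$, it is a *self-consistent axis*.

**Definition 1.2.** A *finite location mixture* is a random vector
$$X=V+U \tag{1}$$
in $\mathbb R^p$, where $V$ is spherical with finite mean ($V=0$ is allowed), and $U$ is independent of $V$, has mean zero, and takes finitely many values. These values are the *atoms*. Their span is denoted by $M$, and $q=\dim M\ge1$.

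Tarpey and Loperfido [18] showed that $M$ is self-consistent. They also gave an example, with four atoms forming a square in $\mathbb R^3$, of a self-consistent plane that lies in neither $M$ nor $M^\perp$. That plane is a mirror of the square. Self-consistency does not require symmetry, however, and the example suggests a question: *which families of self-consistent subspaces can a finite location mixture have?* The answer involves an arithmetic condition.

**Definition 1.3.** A finite family of subspaces of $M$ is *algebraic* if $M$ has a basis, not necessarily orthogonal, in which every member of the family is spanned by vectors whose coordinates are algebraic numbers.

We show that, apart from elementary closure properties, being algebraic is both necessary and sufficient. For instance, let $t\ne0,1$. The two coordinate axes and the lines of slopes $1$ and $t$ are all self-consistent for some bivariate finite location mixture if and only if $t$ is algebraic. Such a mixture exists for $t=\sqrt[3]{2}$. None exists for $t=\pi$, whatever the number, positions and weights of its components.

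Section 2 reviews related work. Section 3 proves the characterization, using a construction on lattices that is carried out in Section 4. Section 5 gives consequences for projection pursuit and counts self-consistent subspaces. Section 6 discusses limitations.

## 2. Prior results

Principal subspace theorems locate one self-consistent object at a time. For elliptical distributions, self-consistent points span a subspace generated by eigenvectors of the covariance matrix [17], and [16] extends this to more general self-consistent approximations. Matsuura and Kurata [12] proved a principal subspace theorem for principal points of location mixtures of spherical distributions. The main theorem of [18] concerns one-dimensional self-consistent approximations when $q=1$. Its authors present the square as an obstacle to extending that theorem to higher dimensions.

Distributions with very many self-consistent subspaces are also understood. If all subspaces are self-consistent, the distribution is spherical [4]. Tarpey [15] studied self-consistent principal component subspaces for classes of symmetric distributions, and characterized elliptical laws by this property. In high dimension, most directions are approximately self-consistent under regularity conditions [8,10]. We know of no earlier description of the families that are exactly self-consistent for a finite mixture.

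The closest analogue is in tomography. X-rays in four directions with transcendental cross-ratio determine a planar convex body [6]; see also [5]. The exceptional directions there come from affinely regular polygons, so their cross-ratios lie in cyclotomic fields. In the present problem all real algebraic cross-ratios occur.

Three ideas in the proofs come from elsewhere. Lifting a number field to a lattice is the standard device behind model sets [1]. The condition that a normal derivative vanish on given hyperplanes appears in the quasi-invariants of Chalykh and Veselov [3]. The upper bound in Lemma 5 is a case of an inequality of Güntürk and Thao [7], of which we include a short proof.

## 3. Main results

Let $\mathcal L(U)$ be the family of subspaces of $M$ that are self-consistent for $U$. For $S\subseteq M$ put $K_S=M\cap S^\perp$. Three lemmas precede the theorem. The first removes $V$ and $M^\perp$ from the problem.

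**Lemma 1.** *Let $X$ be as in (1).*

*(a) The self-consistent subspaces for $X$ are exactly the sums $S\oplus T$ with $S\in\mathcal L(U)$ and $T$ a subspace of $M^\perp$.*

*(b) $\mathcal L(U)$ contains $\{0\}$ and $M$ and is closed under intersection.*

*(c) Fix a basis of $M$ consisting of atoms. For $S\in\mathcal L(U)$, the space $K_S$ is spanned by vectors $x-y$, with $x$ in this basis and $y$ an atom. In particular, $\mathcal L(U)$ is finite.*

**Proof.** (a) Let $S\subseteq\mathbb R^p$, $P=P_S$ and $Q=I-P$. The pairs $(PV,QV)$ and $(PV,-QV)$ have the same law. Hence, for $t\in S$,
$$E[QXe^{it'X}]=E[e^{it'V}]\;E[QUe^{it'U}].$$
Self-consistency for $X$ means that the left side vanishes on $S$. The first factor on the right is nonzero near $0$, and the second is analytic. So $X$ and $U$ have the same self-consistent subspaces.

If $S$ is one of them, then $PU=E[U\mid PU]\in M$. Thus $P$ preserves $M$ and, being symmetric, also $M^\perp$. Therefore $S=(S\cap M)\oplus(S\cap M^\perp)$. For any subspace of this form, $P_SU=P_{S\cap M}U$, and (a) follows.

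(b) The cases $\{0\}$ and $M$ are clear. Let $S_1,S_2\in\mathcal L(U)$, $S=S_1\cap S_2$ and $Y=E[U\mid P_SU]$. By the tower property, $Y=E[P_{S_j}U\mid P_SU]\in S_j$ for $j=1,2$. Hence $Y=P_SY=P_SU$.

(c) For an atom $x$, the vector $x-P_Sx$ is a convex combination of the vectors $x-y$, where $y$ ranges over the atoms with $P_Sy=P_Sx$. These differences lie in $K_S$. As $x$ ranges over the basis, the vectors $x-P_Sx$ span $K_S$. ∎

The next lemma rests on a rigidity property. If the atoms and weights move while the pattern of coincident projections persists, all the self-consistent subspaces move by one common linear map.

We use the following standard fact. A semialgebraic set defined over $\mathbb Q$ is a finite union of images of open unit cubes under $C^1$ semialgebraic maps defined over the real algebraic numbers. This is [2, Proposition 2.9.10], applied over the field of real algebraic numbers and transferred to $\mathbb R$ by the Tarski–Seidenberg principle. Each such map sends the center of its cube to a point with algebraic coordinates.

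**Lemma 2.** *The family $\mathcal L(U)$ is algebraic. For given $q$ and a given number $n$ of atoms, only finitely many families occur up to linear isomorphism.*

**Proof.** Identify $M$ isometrically with $\mathbb R^q$, and write $\mathcal L(U)=\{S_1,\dots,S_J\}$. Let $\Pi_j$ be the partition of $\{1,\dots,n\}$ that groups atoms with the same projection on $S_j$. Let $Z$ be the set of all tuples $(w_1,\dots,w_n,x_1,\dots,x_n,P_1,\dots,P_J)$ such that:

- $w_i>0$, $x_i\in\mathbb R^q$, and $\Sigma=\sum_iw_ix_ix_i'$ is nonsingular;
- $P_j=P_j'=P_j^2$;
- for every block $B$ of $\Pi_j$, the vector $P_jx_i$ is the same for all $i\in B$, and $\sum_{i\in B}w_i(I-P_j)x_i=0$.

The set $Z$ is semialgebraic over $\mathbb Q$, and it contains the tuple given by $U$. By the fact above, a $C^1$ path in $Z$, indexed by $t\in[0,1]$, joins this tuple to one with algebraic coordinates.

Along the path fix $j$, and write $P=P_j$, $Q=I-P$ and $y_i=Px_i$. Both $y_i$ and its derivative $\dot y_i$ are constant on the blocks of $\Pi_j$. Consequently
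$$\sum_iw_i\,y_i(Qx_i)'=0,\qquad \sum_iw_i\,\dot y_i(Qx_i)'=0 .$$
The first identity reads $P\Sigma Q=0$, so $\Sigma$ commutes with $Q$. The second then gives
$$(\dot P+PA)Q=0,\qquad A=\Big(\sum_iw_i\dot x_ix_i'\Big)\Sigma^{-1}. \tag{2}$$
The matrix $A$ does not depend on $j$.

Let $G$ be the invertible solution of $\dot G=AG$, $G(0)=I$, and put $Y(t)=P(t)G(t)Q(0)$. By (2),
$$\dot Y=(\dot P+PA)(P+Q)\,G\,Q(0)=(\dot P+PA)Y .$$
Since $Y(0)=0$, we get $Y\equiv0$. The rank of $P$ is constant, so $G(1)$ maps $\ker P_j(0)$ onto $\ker P_j(1)$. Equivalently, $G(1)'$ maps the range of $P_j(1)$ onto $S_j$, for every $j$. The matrices $P_j(1)$ have algebraic entries, so $\mathcal L(U)$ is algebraic.

By Lemma 1(c), $J$ is bounded in terms of $n$ and $q$. So finitely many sets $Z$ arise, each covered by finitely many cubes, and each cube gives a single family up to linear isomorphism. ∎

For the converse we construct distributions on lattices.

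**Definition 3.1.** A *lattice arrangement* $(H,\Lambda,\mathcal A)$ consists of a Euclidean space $H$, a lattice $\Lambda$ of full rank in $H$, and a finite family $\mathcal A$ of subspaces. We require that $\mathcal A$ contain $\{0\}$ and $H$, that it be closed under intersection, and that $S^\perp$ be spanned by $\Lambda\cap S^\perp$ for every $S\in\mathcal A$.

Let $w$ be a real or complex function on a coset $\Gamma$ of $\Lambda$, with $\sum|w(x)|(1+|x|)<\infty$. Its *defect* is
$$\Delta w(S,h)=\sum_{x\in\Gamma:\ P_Sx=h}w(x)(x-h),\qquad S\in\mathcal A,\ h\in S .$$
We call $w$ *balanced* if $\Delta w=0$.

A probability mass function is balanced exactly when every member of $\mathcal A$ is self-consistent for it. No arithmetic assumption is made on the inner product.

**Lemma 3.** *Let $(H,\Lambda,\mathcal A)$ be a lattice arrangement, and let $\mathcal W$ be the set of nonnegative, finitely supported, balanced functions on $\Lambda$.*

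*(a) For each finite subset of $\Lambda$, some $w\in\mathcal W$ is at least $1$ on that subset.*

*(b) Let $K$ be a subspace spanned by vectors of $\Lambda$. Let $K_0$ be the sum of those $S^\perp$, $S\in\mathcal A$, that lie in $K$. If $0\ne a\in K\cap K_0^\perp$, then some $w\in\mathcal W$ satisfies $\sum_{x\in\Lambda\cap K}w(x)\,a'x\ne0$.*

Lemma 3 is proved in Section 4.

**Theorem 4.** *Fix a spherical vector $V$ in $\mathbb R^p$ with finite mean, a nonzero subspace $M$, and a family $\mathcal L$ of subspaces of $M$. The following are equivalent.*

*(i) There is a finite location mixture $X=V+U$, with atoms spanning $M$, whose self-consistent subspaces contained in $M$ are exactly the members of $\mathcal L$.*

*(ii) $\mathcal L$ is finite, contains $\{0\}$ and $M$, is closed under intersection, and is algebraic.*

*For $X$ as in (i), the self-consistent subspaces of $\mathbb R^p$ are the sums $S\oplus T$ with $S\in\mathcal L$ and $T\subseteq M^\perp$.*

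**Proof.** Lemmas 1 and 2 give the last statement and show that (i) implies (ii). Assume (ii). We must find $U$ with $\mathcal L(U)=\mathcal L$.

*Lifting to a lattice.* In the basis dual to that of Definition 1.3, each $K_S$, $S\in\mathcal L$, is the null space of a matrix with algebraic entries. Let $\mathbb F\subset\mathbb R$ be the number field generated by these entries, and let $M_{\mathbb F}$ be the $\mathbb F$-span of the dual basis. Call a subspace $K\subseteq M$ *rational* if it is spanned by $K\cap M_{\mathbb F}$. Every $K_S$, $S\in\mathcal L$, is rational.

Put $H=M_{\mathbb F}\otimes_{\mathbb Q}\mathbb R$, and define $\varpi:H\to M$ by $\varpi(x\otimes t)=tx$. Let $\Lambda\subset H$ be the integer span of a $\mathbb Q$-basis of $M_{\mathbb F}$.

The algebra $\mathbb F\otimes_{\mathbb Q}\mathbb R$ is a product of fields, and the multiplication map to $\mathbb R$ is the projection on one factor. Let $\epsilon$ be the idempotent of that factor. Since $H$ is a free module of rank $q$ over this algebra,
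$$H=\epsilon H\oplus(1-\epsilon)H,$$
and $\varpi$ maps the first summand isomorphically onto $M$ and annihilates the second. Give $H$ an inner product for which the summands are orthogonal and $\varpi$ is an isometry on $\epsilon H$.

For rational $K$ put $\widetilde K=(K\cap M_{\mathbb F})\otimes_{\mathbb Q}\mathbb R$. This space is spanned by
$$\Lambda\cap\widetilde K=\{x\in\Lambda:\varpi x\in K\}.$$
The map $K\mapsto\widetilde K$ preserves sums, and $\varpi\widetilde K=K$. Being a submodule, $\widetilde K$ is the orthogonal sum of $\epsilon\widetilde K$ and $(1-\epsilon)\widetilde K$. Hence
$$\varpi P_{\widetilde K}=P_K\varpi. \tag{3}$$
With $\mathcal A=\{(\widetilde{K_S})^\perp:S\in\mathcal L\}$, the triple $(H,\Lambda,\mathcal A)$ is a lattice arrangement.

*Making every member of $\mathcal L$ self-consistent.* By Lemma 3(a), some $w\in\mathcal W$ has support spanning $H$. For any such $w$, let $W$ have mass function proportional to $w$, and put $U_w=\varpi W$. Its atoms span $M$.

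Let $S\in\mathcal L$ and $K=K_S$. Since $w$ is balanced,
$$E[P_{\widetilde K}W\mid (I-P_{\widetilde K})W]=0 .$$
By (3), $P_KU_w=\varpi P_{\widetilde K}W$ and $P_SU_w=\varpi(I-P_{\widetilde K})W$. Therefore $E[P_KU_w\mid P_SU_w]=0$. Thus $U_w$ has mean zero and $\mathcal L\subseteq\mathcal L(U_w)$.

*Removing all other subspaces.* Choose $w$ as above so that $\mathcal L(U_w)$ has the fewest members. Suppose that $S_1\in\mathcal L(U_w)\setminus\mathcal L$. By Lemma 1(c), $K=K_{S_1}$ is rational. Let $K_0$ be the sum of those $K_S$, $S\in\mathcal L$, that lie in $K$. Since $\mathcal L$ is closed under intersection, $K_0\ne K$.

Choose $0\ne a_0\in K\cap K_0^\perp$, and let $a\in\epsilon H$ satisfy $\varpi a=a_0$. Then $a'x=a_0'\varpi x$ for all $x\in H$, and $a\in\widetilde K\cap(\widetilde{K_0})^\perp$. Lemma 3(b) gives $w_1\in\mathcal W$ with
$$\sum_{x\in\Lambda:\ \varpi x\in K}w_1(x)\,a_0'\varpi x\ne0 .$$
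The corresponding sum for $w$ is zero, because $S_1$ is self-consistent for $U_w$. Hence $S_1\notin\mathcal L(U_{w+tw_1})$ for all $t>0$.

The functions $w+tw_1$, $t>0$, have a common support. By Lemma 1(c), the families $\mathcal L(U_{w+tw_1})$ therefore lie in one finite list of subspaces. Self-consistency of a given subspace is a system of linear equations in the weights, so if it fails at $t=0$ it fails for small $t>0$. For small $t$, then, $\mathcal L(U_{w+tw_1})$ is a proper subfamily of $\mathcal L(U_w)$. This contradicts the choice of $w$. ∎

**Example.** Let $p=q=2$. A linear map sends any three distinct lines to those of slopes $\infty,0,1$, and the slope of a fourth line is then the cross-ratio of the four. By Theorem 4, *a finite set of lines through the origin is the set of self-consistent axes of such a mixture if and only if all its cross-ratios are algebraic.*

In particular, any three lines occur. For an instance without symmetry, take an acute triangle with orthocenter at the origin, and weight each vertex by the tangent of its angle. The three altitudes are then self-consistent. The square in [18] has four axes, with cross-ratio $-1$. Four axes with cross-ratio $\sqrt[3]2$ also occur. They cannot all be mirror lines, because the mirrors of a finite dihedral group have cross-ratios in a cyclotomic field.

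## 4. Balancing weights on a lattice

Fix a lattice arrangement $(H,\Lambda,\mathcal A)$. Put $m=\dim H$, $\nu=|\mathcal A|$ and $B_R=\{x:|x|\le R\}$. Balanced functions with infinite support are easy to obtain by Fourier analysis. The difficulty is to get finite support and nonnegativity together. We add nonnegative mass to push all defects into a fixed ball, and then cancel them there.

For $T\in\mathcal A$, the triple
$$\big(T^\perp,\ \Lambda\cap T^\perp,\ \mathcal A_T\big),\qquad \mathcal A_T=\{S\cap T^\perp:S\in\mathcal A,\ S\supseteq T\},$$
is again a lattice arrangement. It has smaller dimension if $T\ne\{0\}$.

Progress toward the origin will be measured by
$$N(x)=\sup\sum_{i\ge1}|x_i-x_{i-1}|^{1/2},$$
where the supremum is over all finite sequences with $x_0=x$ and $x_i=P_{S_i}x_{i-1}$, $S_i\in\mathcal A$.

**Lemma 5.** *There is a constant $L$ such that, for $x,y\in H$ and $S\in\mathcal A$,*
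$$|x|^{1/2}\le N(x)\le L|x|^{1/2},\qquad N(x+y)\le N(x)+N(y),$$
$$N(P_Sx)\le N(x)-\operatorname{dist}(x,S)^{1/2}.$$

**Proof.** All claims except the bound by $L|x|^{1/2}$ follow directly from the definition. We prove that bound by induction on $m$, the case $m=0$ being trivial. Apply the inductive hypothesis to the families $\mathcal A_T$, $T\neq\{0\}$. It gives $L_0$ such that a sequence whose subspaces have nonzero intersection has sum at most $L_0|x_0|^{1/2}$.

Cut an arbitrary sequence into consecutive shortest blocks whose subspaces intersect in $\{0\}$, followed by a remainder. A block or remainder starting at $x$ contributes at most $(L_0+1)|x|^{1/2}$.

Consider a block that starts at a unit vector $x$, has step lengths $s_i$, and ends at $y$. The point $x$ is within $\sum s_i$ of every subspace used in the block. By compactness, $\sum s_i\ge c_0$ for some $c_0>0$ depending only on $\mathcal A$. By Hölder's inequality and Pythagoras' theorem,
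$$c_0^3\le\Big(\sum s_i\Big)^3\le\Big(\sum s_i^{1/2}\Big)^2\sum s_i^2\le(L_0+1)^2(1-|y|^2).$$
So each block contracts the norm by a fixed factor, and the contributions are bounded by a geometric series. ∎

For $\tau\in\{0,1,2\}$ define the weighted $\ell^1$ norms
$$\|w\|_\tau=\sum_x|w(x)|e^{\tau N(x)},\qquad \|\Delta w\|_\tau=\sum_{S,h}|\Delta w(S,h)|e^{\tau N(h)}.$$
Since $de^{-\sqrt d}\le1$ for $d\ge0$, Lemma 5 gives
$$\|\Delta w\|_\tau\le\nu\|w\|_\tau\quad(\tau=1,2),\qquad \|w-w1_{B_R}\|_1\le e^{-\sqrt R}\|w\|_2. \tag{4}$$

Suppose that $g$ and $w$ have finite norm $\|\cdot\|_2$ on cosets $\Gamma_1$ and $\Gamma_2$, and that $g$ is balanced. Their convolution lives on $\Gamma_1+\Gamma_2$ and satisfies
$$\Delta(g*w)(S,h)=\sum_xg(x)\,\Delta w(S,h-P_Sx).$$
By Lemma 5,
$$\|g*w\|_2\le\|g\|_2\|w\|_2,\qquad \|\Delta(g*w)\|_2\le\|g\|_2\|\Delta w\|_2. \tag{5}$$

Let $\mathcal G$ be the class of compactly supported Gevrey functions of order $3/2$ on $H$. These are the compactly supported $\psi$ with $|\partial^\alpha\psi|\le C^{|\alpha|+1}(\alpha!)^{3/2}$ for some $C$ and all $\alpha$. We use three standard facts [13, Chapter 1]:

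- $\mathcal G$ contains nonnegative radial functions that are positive at the origin and have arbitrarily small support. We call them *bumps*.
- Local Gevrey regularity is preserved by sums, products, derivatives, convolution with bumps, and composition with analytic functions.
- For $\psi\in\mathcal G$, the transform $\check\psi(x)=\int\psi(\theta)e^{i\theta'x}d\theta$ is $O(\exp(-c|x|^{2/3}))$ for some $c>0$.

Put $\Lambda^*=\{\theta:\theta'x\in2\pi\mathbb Z\text{ for all }x\in\Lambda\}$. Call a smooth function $\psi$ *flat* if, for every $S\in\mathcal A$, its gradient belongs to $S$ at each point of $S+\Lambda^*$.

**Lemma 6.** *(a) If $\psi\in\mathcal G$ is flat, the restriction of $\check\psi$ to any coset of $\Lambda$ is balanced. Its norm $\|\cdot\|_2$ is bounded uniformly over cosets.*

*(b) The affine subspaces $S+\lambda$, with $S\in\mathcal A$ and $\lambda\in\Lambda^*$, form a locally finite family. For each $\theta_0$, every smooth function that is radial about $\theta_0$ and supported close enough to $\theta_0$ is flat.*

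*(c) There are flat $\psi_1,\dots,\psi_k\in\mathcal G$ such that, for every coset $\Gamma$ and every $y\in\Lambda$,*
$$\sum_{j=1}^k\sum_{x\in\Gamma}\check\psi_j(x)\check\psi_j(y-x)=1_{\{y=0\}}. \tag{6}$$

**Proof.** Fix $S\in\mathcal A$ and put $K=S^\perp$. The subgroup $\Lambda\cap K$ is a direct summand of $\Lambda$, so its dual lattice in $K$ is $P_K\Lambda^*$.

(a) The norm bound follows from the decay of $\check\psi$ and Lemma 5. A defect at $S$ has the form $\sum_{y\in\Lambda\cap K}F(x_0+y)$, where
$$F(x)=\check\psi(x)P_Kx=i\int P_K\nabla\psi(\theta)\,e^{i\theta'x}d\theta .$$
The Fourier transform of $y\mapsto F(x_0+y)$ on $K$, evaluated at $\xi\in K$, is a constant multiple of $\int_{\xi+S}P_K\nabla\psi(\theta)e^{i\theta'x_0}d\theta$. By flatness this vanishes for $\xi\in P_K\Lambda^*$. Poisson summation shows that the defect is zero.

(b) Local finiteness holds because $P_K\Lambda^*$ is discrete. Hence a small ball about $\theta_0$ meets only those $S+\lambda$ that contain $\theta_0$. On such a subspace, the gradient of a radial function is parallel to $\theta-\theta_0\in S$.

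(c) By (b) and compactness of $H/\Lambda^*$, there are flat translated bumps $\beta_1,\dots,\beta_k$ with
$$b(\theta)=\sum_j\sum_{\lambda\in\Lambda^*}\beta_j(\theta+\lambda)^2>0\quad\text{for all }\theta .$$
We may take the diameters of their supports smaller than the length of every nonzero vector of $\Lambda^*$. The functions $\psi_j=\beta_j/\sqrt b$ are flat and belong to $\mathcal G$.

The Fourier transform of $x\mapsto\check\psi_j(x)\check\psi_j(y-x)$ vanishes on $\Lambda^*\setminus\{0\}$. By Poisson summation, the left side of (6) is therefore a positive constant, depending only on $\Lambda$, times
$$\sum_j\int_H\psi_j(\theta)^2e^{i\theta'y}d\theta=\int_{H/\Lambda^*}e^{i\theta'y}d\theta .$$
Rescaling the $\psi_j$ gives (6). ∎

We say that $\Delta w$ has *radius at most $r$* if $\Delta w(S,h)=0$ whenever $|h|>r$. For a given coset $\Gamma$, each $P_S\Gamma$ is a translate of a lattice. So only finitely many pairs $(S,h)$ with $|h|\le r$ can carry a defect.

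**Proposition 7.** *For each lattice arrangement and each $r>0$ there is a constant $C$ with the following property. Let $w$ be a finitely supported real function on any coset $\Gamma$ of $\Lambda$, with $\Delta w$ of radius at most $r$. Then there is a function $v\ge0$ on $\Gamma$, supported in $B_C$, such that $w+v$ is balanced and $\|v\|_0\le C\|\Delta w\|_0$.*

**Proof.** We use induction on $m$, the case $m=0$ being trivial. All constants below are independent of $\Gamma$ and $w$.

*Step 1: pushing defects inward.* We claim that there are constants $r_*$ and $C_*$ with the following property. For every finitely supported real $w$ on a coset, there is a finitely supported $v\ge0$ on that coset such that $\Delta(w+v)$ has radius at most $r_*$ and
$$\|\Delta(w+v)\|_\tau\le\|\Delta w\|_\tau,\qquad\|v\|_\tau\le C_*\|\Delta w\|_\tau\qquad(\tau=1,2). \tag{7}$$
Moreover, $v$ is supported in $B_{\rho+C_*}$ if $\Delta w$ has radius at most $\rho$.

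Put $r_1=1$, and proceed through $c=1,\dots,m-1$. Let $C_c\ge1$ be a constant for which the proposition holds with $r=r_c$ for all $\mathcal A_T$ with $\operatorname{codim}T=c$. Choose $D_c>2C_c$ so that
$$\nu\,C_c\,e^{2L\sqrt{C_c}}\;d\,e^{-\sqrt d}\le\tfrac12\qquad\text{for all }d\ge D_c-C_c. \tag{8}$$
Set $r_{c+1}=r_c+\kappa D_c$. Here $\kappa>0$ is chosen so that $\operatorname{dist}(z,S\cap T)\le\kappa\operatorname{dist}(z,S)$ for all $S,T\in\mathcal A$ and $z\in T$. Finally, put $r_*=r_m$.

Choose a pair $(S_0,h_0)$ with nonzero defect and $|h_0|$ maximal, and suppose that $|h_0|>r_*$. Note that $S_0\neq H$. Take a minimal $T\in\mathcal A$ satisfying
$$T\subseteq S_0,\qquad\operatorname{dist}(h_0,T)\le r_{\operatorname{codim}T}.$$
The subspace $S_0$ satisfies these conditions and $\{0\}$ does not, so $c=\operatorname{codim}T$ lies between $1$ and $m-1$. Put $z=P_Th_0$. Then
$$\operatorname{dist}(z,S)\ge D_c\qquad\text{for all }S\in\mathcal A\text{ with }S\not\supseteq T. \tag{9}$$
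Otherwise $\operatorname{dist}(h_0,S\cap T)\le r_{c+1}$, contrary to minimality.

Call a pair $(S,h)$ *local* if $S\supseteq T$ and $P_Th=z$. The pair $(S_0,h_0)$ is local. Consider the function $y\mapsto w(z+y)$ on $(\Gamma-z)\cap T^\perp$, which is a coset of $\Lambda\cap T^\perp$. Its defects for $\mathcal A_T$ are exactly the local defects of $w$, with $(S,h)$ corresponding to $(S\cap T^\perp,h-z)$. They have radius at most $r_c$, since a local pair with nonzero defect satisfies
$$|h-z|^2=|h|^2-|z|^2\le|h_0|^2-|z|^2\le r_c^2 .$$

Let $\delta$ be the sum of $|\Delta w(S,h)|$ over local pairs. By induction, some $u\ge0$ cancels all local defects. It is supported in $z+T^\perp$ within distance $C_c$ of $z$, and has total mass at most $C_c\delta$.

The only other defects changed by adding $u$ are at pairs $(S,P_Sy)$ with $u(y)>0$ and $S\not\supseteq T$. By (9), $d=\operatorname{dist}(y,S)\ge D_c-C_c>C_c$. Hence
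$$|P_Sy|^2\le|z|^2+C_c^2-d^2<|h_0|^2,\qquad N(P_Sy)\le N(z)+L\sqrt{C_c}-\sqrt d. \tag{10}$$
For $\tau=1,2$, these changes have total norm at most $\frac12\delta e^{\tau N(z)}$, by (8). The cancelled defects had norm at least $\delta e^{\tau N(z)}$, because $N(h)\ge N(P_Th)$. So adding $u$ lowers $\|\Delta w\|_\tau$ by at least $\frac12\delta e^{\tau N(z)}$, while
$$\|u\|_\tau\le C_ce^{2L\sqrt{C_c}}\,\delta e^{\tau N(z)}.$$

Replace $w$ by $w+u$ and repeat. By (10), the radius never increases, and a pair once chosen as $(S_0,h_0)$ never regains a defect. The process therefore stops. Summing the estimates gives (7), and the support bound follows from $|z|\le\rho$.

*Step 2: signed corrections, uniformly over cosets.* We claim that there is a constant $A_1$ with the following property. If $w$ is real and finitely supported on a coset $\Gamma$, $\|\Delta w\|_2\le1$ and $\eta>0$, then some real $u$ on $\Gamma$ satisfies
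$$\|u\|_2\le A_1,\qquad\|\Delta(w-u)\|_2\le\eta. \tag{11}$$

First consider functions on $\Lambda$ itself. The defects of finitely supported real functions that have radius at most $r_*$ form a finite-dimensional space. Choose finitely supported preimages of a basis of this space. Together with Step 1, this gives a constant $A_0$ such that every finitely supported $f$ on $\Lambda$ has the same defect as some $u$ with $\|u\|_2\le A_0\|\Delta f\|_2$. Complex $f$ are treated through their real and imaginary parts. By truncation and (4), for any $f$ on $\Lambda$ with $\|f\|_2<\infty$ and any $\varepsilon>0$, there is $u$ with
$$\|u\|_2\le A_0(\|\Delta f\|_2+\varepsilon),\qquad\|\Delta(f-u)\|_2\le\varepsilon. \tag{12}$$

Now let $g_j^+$ and $g_j^-$ be the restrictions of $\check\psi_j$ from Lemma 6(c) to $\Gamma$ and $-\Gamma$. They are balanced, with norms $\|\cdot\|_2$ at most a constant $A$. The functions $f_j=g_j^-*w$ live on $\Lambda$. By (5) and (6),
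$$\|\Delta f_j\|_2\le A,\qquad w=\sum_jg_j^+*f_j .$$
Choose $u_j$ for $f_j$ as in (12), and put $u=\operatorname{Re}\sum_jg_j^+*u_j$. By (5), $\|u\|_2\le kAA_0(A+\varepsilon)$ and $\|\Delta(w-u)\|_2\le kA\varepsilon$. A small $\varepsilon\le1$ gives (11).

*Step 3: positivity and finite support.* We may assume $r\ge r_*$. Put $\eta=\frac16e^{-L\sqrt{r_*}}$, and choose $R_1$ with $\nu A_1e^{-\sqrt{R_1}}\le\eta$.

Take a bump $\beta$ with support so small that $\beta*\beta$ is flat and $\check\beta>0$ on $B_{R_1}$. A suitable multiple $f$ of $\check\beta^2$ is nonnegative, is at least $A_1$ on $B_{R_1}$, and is balanced on every coset. By (4) and Lemma 6(a), there is $R_2\ge R_1$ with $\|\Delta(f1_{B_{R_2}})\|_1\le\eta$ on every coset.

Let $\Delta w$ have radius at most $r$, with $\|\Delta w\|_2=1$. Take $u$ from (11), and put
$$v_1=f1_{B_{R_2}}-u1_{B_{R_1}}.$$
Then $v_1\ge0$, because $|u|\le A_1$. By (4) and (11), $\|\Delta(w+v_1)\|_1\le3\eta$, and this defect has radius at most $\max(r,R_2)$. Step 1 supplies $v_2\ge0$ such that $\Delta(w+v_1+v_2)$ has radius at most $r_*$ and
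$$\|\Delta(w+v_1+v_2)\|_2\le3\eta\,e^{L\sqrt{r_*}}=\tfrac12 .$$
The function $v_1+v_2$ is supported in a fixed ball, and its total mass is at most a constant $A_2$.

By homogeneity we may repeat this operation, halving the defect each time. All the added functions are nonnegative and supported in the same finite subset of $\Gamma$. Their sum converges to a function $v\ge0$ with $\Delta(w+v)=0$ and
$$\|v\|_0\le2A_2\|\Delta w\|_2\le2A_2e^{2L\sqrt r}\|\Delta w\|_0 .\qquad∎$$

**Proof of Lemma 3.** For (a), apply Proposition 7 to the indicator of the finite set.

For (b), choose $\theta_0\in K^\perp$ outside every $S\in\mathcal A$ that does not contain $K^\perp$. Take it so close to $0$ that every affine subspace $S+\lambda$ through $\theta_0$ also passes through $0$. Each such subspace is then a member $S$ of $\mathcal A$ with $S^\perp\subseteq K$, and so it contains $a$.

For a bump $\beta$ with small support, $\psi=(\beta*\beta)(\cdot-\theta_0)$ is flat. Its derivative in the direction $a$ is flat as well, since $a$ is tangent to every $S+\lambda$ that meets its support. By Lemma 6(a), on taking imaginary parts,
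$$g(x)=(a'x)\cos(\theta_0'x)\,\check\beta(x)^2$$
is balanced on $\Lambda$, with $\|g\|_2<\infty$.

The functional $\ell(w)=\sum_{x\in\Lambda\cap K}w(x)a'x$ is continuous for $\|\cdot\|_1$. If the support of $\beta$ is small enough, then
$$\ell(g)=\sum_{x\in\Lambda\cap K}(a'x)^2\check\beta(x)^2>0 .$$
By (4), $\|\Delta(g1_{B_R})\|_1\to0$ as $R\to\infty$. Apply Step 1 to $g1_{B_R}$, and then Proposition 7 with $r=r_*$. The corrections tend to zero in $\|\cdot\|_1$. For large $R$ we obtain a real, finitely supported, balanced $g_0$ with $\ell(g_0)\ne0$.

By (a), some $f\in\mathcal W$ satisfies $f\ge|g_0|$. Both $f$ and $f+g_0$ belong to $\mathcal W$, and $\ell$ cannot vanish on both. ∎

## 5. Projection pursuit and the number of self-consistent subspaces

Consider the projection indices $c\mapsto E\,G(c'X)$ on the unit sphere, where $G$ has a bounded continuous derivative $g$. The tangential gradient is $E[(X-cc'X)\,g(c'X)]$. It vanishes for all such $G$ exactly when $c$ spans a self-consistent axis. These axes are thus the stationary directions that no choice of $G$ can remove.

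Self-consistency is also related to the *linearity condition* of sliced inverse regression [11]. For a predictor $Z$ and a subspace $B$, this condition requires $E[Z\mid P_BZ]$ to be affine in $P_BZ$.

**Corollary 8.** *(a) Let $\dim M\ge2$. A set of lines in $M$ is the set of directions in $M$ that are stationary for all the above indices, for some mixture (1) with atoms spanning $M$, if and only if it is finite and algebraic.*

*(b) The members of a finite family of subspaces of $\mathbb R^q$ all satisfy the linearity condition, for some finitely supported predictor with nonsingular covariance, if and only if the family is algebraic.*

**Proof.** For (a), adjoin $\{0\}$ and $M$ to the lines and apply Theorem 4.

For (b), let $Z$ have covariance $\Sigma$. An affine conditional mean equals the least squares affine predictor. So $B$ satisfies the linearity condition exactly when $\Sigma^{1/2}B$ is self-consistent for $\Sigma^{-1/2}(Z-EZ)$, and Lemma 2 gives necessity. Conversely, adjoining $\{0\}$, $\mathbb R^q$ and all intersections keeps a family algebraic. Theorem 4 with $V=0$ then gives a predictor for which all its members are self-consistent. ∎

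We next determine how many self-consistent subspaces $n$ components can produce.

**Proposition 9.** *Fix $1\le r<q$. Let $a_n$ be the largest number of $r$-dimensional members of $\mathcal L(U)$, over all centered $U$ with at most $n$ atoms spanning a $q$-dimensional space. There are positive constants $c,C$, depending only on $q$, such that for all large $n$,*
$$c\,n^{\min(q-r,\lfloor q/2\rfloor)}\le a_n\le C\,n^{\min(q-r,\lfloor q/2\rfloor)} .$$
*If $q=2$, then $a_n=n$ for all $n\ge3$.*

**Proof.** Lemma 1(c) gives $a_n\le(qn)^{q-r}$.

For the second upper bound, let $\mathcal C$ be the convex hull of the atoms, and let $S\in\mathcal L(U)$ have dimension $r$. The origin is in the relative interior of the $r$-dimensional polytope $P_S\mathcal C$. Choose faces $G_0\subset\dots\subset G_{r-1}$ of this polytope with $\dim G_i=i$. The sets $F_i=\mathcal C\cap P_S^{-1}G_i$ form a chain of proper faces of $\mathcal C$. By self-consistency,
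$$E[U\mid U\in F_i]=E[P_SU\mid P_SU\in G_i],$$
and this point lies in the relative interior of $G_i$. These $r$ points are affinely independent and lie in a facet whose affine hull misses the origin. Hence they form a basis of $S$, and the chain $(F_i)$ determines $S$.

Triangulate the boundary of $\mathcal C$ without new vertices. Every chain of faces of $\mathcal C$ is obtained from a chain of simplices by taking the smallest faces containing them. A simplicial $(q-1)$-sphere with at most $n$ vertices has $O(n^{\lfloor q/2\rfloor})$ facets [14], which gives the second upper bound.

If $q=2$, each axis accounts for two of the at most $2n$ vertices and edges of $\mathcal C$, so $a_n\le n$.

For the lower bounds, note that the fixed space $S$ of a group of orthogonal symmetries of $U$ is self-consistent. Indeed, each symmetry $g$ satisfies $P_Sg=P_S$, and therefore fixes $E[U\mid P_SU]$. In particular, the regular $n$-gon has $n$ axes.

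In general put $s=\lfloor q/2\rfloor$ and $l=\lfloor(n-2)/s\rfloor$. Place congruent centered regular $l$-gons in $s$ orthogonal planes. If $q$ is odd, add two points $\pm e$ on the remaining axis. Let $U$ be uniform on all these points.

If $q-r\le s$, choosing one reflection in each of the first $q-r$ planes gives $l^{q-r}$ fixed spaces of dimension $r$. Otherwise $r\le s$. Choose a vertex $v_i$ of each polygon, and put
$$S=\operatorname{span}(v_1,\dots,v_{r-1},\,v_r+\dots+v_s).$$
This is the fixed space of the group generated by three kinds of symmetry: the reflection of each plane in the line through $v_i$, exchanges of the planes $r,\dots,s$ that match the $v_i$, and $e\mapsto-e$. The space $S$ determines the line through each $v_i$, so at least $(l/2)^s$ distinct spaces arise. ∎

## 6. Discussion

For finite mixtures and orthogonal projections, Theorem 4 describes the whole phenomenon behind the example in [18]. Every self-consistent subspace splits along $M$ and $M^\perp$. Inside $M$, the only restriction beyond finiteness and the closure properties is arithmetic. Finiteness of the mixture is essential: if $U$ is uniform on the unit sphere of $M$, every subspace of $M$ is self-consistent.

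The results have three limitations. They concern projections, and do not classify the spans of self-consistent points or curves. They concern exact self-consistency: any finite set of lines can be approximated by an algebraic one, so the obstruction disappears under small changes of direction. Finally, the construction gives no useful bound on the number of components. By Lemma 2, only finitely many cross-ratios of four axes can be realized in the plane with $n$ components. How the least $n$ depends on the degree and height of the cross-ratio remains open.

## References

[1] M. Baake, P. Gritzmann, C. Huck, B. Langfeld, K. Lord, Discrete tomography of planar model sets, arXiv:math/0609393, 2006.

[2] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[3] O.A. Chalykh, A.P. Veselov, Commutative rings of partial differential operators and Lie algebras, Comm. Math. Phys. 126 (1990) 597–611.

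[4] M.L. Eaton, A characterization of spherical distributions, J. Multivariate Anal. 20 (1986) 272–276.

[5] R.J. Gardner, P. Gritzmann, Discrete tomography: determination of finite sets by X-rays, Trans. Amer. Math. Soc. 349 (1997) 2271–2295.

[6] R.J. Gardner, P. McMullen, On Hammer's X-ray problem, J. London Math. Soc. (2) 21 (1980) 171–175.

[7] C.S. Güntürk, N.T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv preprint, 2019.

[8] P. Hall, K.-C. Li, On almost linearity of low dimensional projections from high dimensional data, Ann. Statist. 21 (1993) 867–889.

[9] T. Hastie, W. Stuetzle, Principal curves, J. Amer. Statist. Assoc. 84 (1989) 502–516.

[10] H. Leeb, On the conditional distributions of low-dimensional projections from high-dimensional data, Ann. Statist. 41 (2013) 464–483.

[11] K.-C. Li, Sliced inverse regression for dimension reduction, J. Amer. Statist. Assoc. 86 (1991) 316–327.

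[12] S. Matsuura, H. Kurata, Principal points of a multivariate mixture distribution, J. Multivariate Anal. 102 (2011) 213–224.

[13] L. Rodino, Linear Partial Differential Operators in Gevrey Spaces, World Scientific, Singapore, 1993.

[14] R.P. Stanley, The upper bound conjecture and Cohen–Macaulay rings, Stud. Appl. Math. 54 (1975) 135–142.

[15] T. Tarpey, Self-consistency and principal component analysis, J. Amer. Statist. Assoc. 94 (1999) 456–467.

[16] T. Tarpey, B. Flury, Self-consistency: a fundamental concept in statistics, Statist. Sci. 11 (1996) 229–243.

[17] T. Tarpey, L. Li, B. Flury, Principal points and self-consistent points of elliptical distributions, Ann. Statist. 23 (1995) 103–112.

[18] T. Tarpey, N. Loperfido, Self-consistency and a generalized principal subspace theorem, J. Multivariate Anal. 133 (2015) 27–37.
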